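# The Price of Stockouts in Contextual Packaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Johnson model packaging decisions as a contextual bandit with ordered i.i.d. contexts, $K$ ordered actions, and bounded penalties with decreasing differences. We determine how far their $\widetilde O(\sqrt T)$ regret guarantee can be improved when a fixed set of $D$ actions may go out of stock, with availability decided before the current context is drawn. For $T\ge\max\{K,D^4\}$, the minimax regret is
$$\widetilde\Theta\big(\sqrt{KT}+D^{2/3}\sqrt T\big).$$
In this range, up to $K^{3/4}$ unreliable actions cost only logarithmic factors, while $D=K$ gives the rate $K^{2/3}\sqrt T$. The exponent comes from incidence geometry. The lower bound embeds an extremal point–line configuration in a packaging problem, and the upper bound applies the crossing lemma to the exploration performed by a polynomial-time algorithm. If availability may depend on the current context, or if a known cost weight varies between rounds, the regret is $\Omega(K\sqrt T)$ for $T\ge K^6$.

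## 1. Introduction

A meal-kit company must choose a liner and a number of freezer packs for every box it ships. Gong and Johnson study how to learn this choice from observed failures. Their central assumption is that stronger packaging helps more on harder shipments. With finitely many actions and i.i.d. contexts, they obtain $\widetilde O(\sqrt T)$ regret without any continuity assumption. Their lower bound settles the dependence on the horizon $T$, but not on the number $K$ of packaging options.

We study the dependence on $K$, and find that it is governed by the reliability of supply. When some options are out of stock, the firm must choose among substitutes that it might never use otherwise. It must then learn where to switch between many more pairs of actions. There are $\binom K2$ such pairs, but decreasing differences restricts which of them can matter on the same menu. We show that the effective number of unknowns is $K^{4/3}$.

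### 1.1. Contributions

Suppose that $D$ of the $K$ actions are unreliable, and that each round's menu is fixed before its context is drawn.

1. **A lower bound.** For $D\ge6$, every algorithm has worst-case regret $\Omega(\min\{D^{2/3}\sqrt T,T^{2/3}\})$ (Theorem 1). The hard instances have known costs, monotone failure probabilities, and i.i.d. menus.
2. **A matching algorithm.** One algorithm achieves $\widetilde O(\sqrt{KT}+D^{2/3}\sqrt T)$ regret without knowing $D$ or the context distribution, even when menus are chosen adaptively (Theorem 2). This is optimal up to logarithms for $T\ge\max\{K,D^4\}$.
3. **Limits on further extensions.** Context-dependent menus force regret $\Omega(\min\{K\sqrt T,T^{2/3}\})$. So does a cost weight that varies within a factor of two, even without stockouts (Theorem 3).

### 1.2. Related Literature

The closest work is that of Gong and Johnson, in which every action is always available. Their elimination analysis loses a polynomial factor in $K$, and their EXP4 baseline gives $\widetilde O(K\sqrt T)$ regret under Hölder continuity. We borrow their idea of comparing actions by average penalties over an interval of contexts and extending the comparison by monotonicity. Other uses of order include isotonic contextual bandits (Chatterjee and Sen 2021), monotone optimal actions with one-sided feedback (Han et al. 2020), and estimation of matrices with decreasing differences (Hütter et al. 2020). Adaptive binning with elimination appears in Perchet and Rigollet (2013), where known smoothness determines when to split a bin.

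Bandits with varying menus are known as sleeping bandits (Kleinberg et al. 2010). With stochastic penalties and no covariates, their regret is $\widetilde O(\sqrt{KT})$ (see also Balseiro et al. 2019). Theorem 2 gives the same rate for ordered contexts without stockouts. By Theorem 1, combining the two features costs an additional factor of $K^{1/6}$ at long horizons.

Our geometric tools are classical. The lower bound uses the grid of Elekes (2002), which attains the incidence bound of Szemerédi and Trotter (1983). Families of concave chains with many vertices were constructed by Halperin and Sharir (1991) and Eppstein (1998). The upper bound adapts the common-tangent argument of Dey (1998), whose bound was extended to pseudolines by Tamaki and Tokuyama (2003) and Sharir and Smorodinsky (2003). That argument needs chains that do not overlap. A learning algorithm produces heavily overlapping chains, so we add a random trimming step, together with subsampling in the spirit of Székely (1997).

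## 2. Model

Contexts are real numbers, with larger values denoting harder shipments. Actions $[K]=\{1,\dots,K\}$ are ordered by strength, and $K,T\ge2$. In round $t$, the learner sees a nonempty menu $A_t\subseteq[K]$ and a context $x_t$, and chooses $a_t\in A_t$. It then observes a penalty in $[0,1]$ whose conditional mean is $\ell(x_t,a_t)$.

**Assumption 1 (Decreasing differences).** For all $a<b$, the map $x\mapsto\ell(x,a)-\ell(x,b)$ is nondecreasing.

This is Assumption 2 of Gong and Johnson.

**Assumption 2 (Stockouts).** There is a fixed set $\mathcal U$ of at most $D$ *unreliable* actions, and every menu contains $[K]\setminus\mathcal U$. The menu $A_t$ may depend on the past. Given the past and $A_t$, the context $x_t$ has a fixed distribution $\mu$.

The learner does not know $\ell$, $\mu$, $\mathcal U$ or $D$. Regret is measured against the best available action:
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\ell(x_t,a_t)-\min_{a\in A_t}\ell(x_t,a)\Big).$$
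Let $R^*(K,D,T)$ be the minimax expected regret under Assumptions 1 and 2. A tilde hides factors polylogarithmic in $K$ and $T$.

Our constructions lie in a narrower class. A *packaging instance* satisfies Assumption 1 and has realized penalty
$$G(a)+\tfrac12\mathbf 1\{\xi_t\le p(x,a)\}.$$
Here the cost $G(a)\in[0,1/2]$ is known, the $\xi_t$ are i.i.d. uniform on $[0,1]$, and the failure probability $p$ is nondecreasing in $x$ and nonincreasing in $a$. These instances have the conditional one-sided feedback of Gong and Johnson (Definition 1). That feedback is determined by the observed failure indicator, so our lower bounds allow it. As in their application, $G$ need not be monotone.

## 3. The Lower Bound

**Theorem 1.** *Let $6\le D\le K$. For every algorithm, there is a packaging instance satisfying Assumption 2 on which*
$$\mathbb E[\mathrm{Regret}(T)]\ge c_0\min\{D^{2/3}\sqrt T,\;T^{2/3}\},$$
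*where $c_0>0$ is an absolute constant. The menus are i.i.d. and independent of the contexts, and both distributions may be revealed to the learner.*

We arrange for every round to present a near tie between two actions, with many distinct ties that must be resolved separately. The following form of Assouad's method converts the number of ties into regret.

**Lemma 1.** *Suppose that each round independently draws one of $M$ equally likely scenarios. Scenario $\omega$ reveals a context $j_\omega$, a menu, and the costs. The penalty is the cost plus half the failure indicator. Let $p_0$ be a table of failure probabilities in $[1/4,3/4]$ with the following properties.*

*(i) Under $p_0$, two available actions $a_\omega$ and $a'_\omega$ are optimal in scenario $\omega$, and all other available actions are worse by at least $\gamma$.*

*(ii) The $M$ test entries $(j_\omega,a_\omega)$ are distinct, and no $(j_\omega,a'_\omega)$ is a test entry.*

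*Let $0<\delta\le\min\{\gamma,\frac1{20},\frac1{10}\sqrt{M/T}\}$. For every algorithm, some table obtained by adding $\pm\delta$ to each test entry of $p_0$ gives expected regret at least $\delta T/8$.*

To create many ties, view an action as a line $j\mapsto b-sj$, with $O(n)$ possible slopes and $O(n^2)$ possible intercepts. A menu consists of $n+1$ lines whose lower envelope has a corner at each of the contexts $1,\dots,n$. We find $n^3$ such menus whose corners give distinct test entries. Thus $O(n^3)$ actions produce $n^4$ ties. A projective transformation then separates the parallel lines while preserving every tie. This leaves room to perturb the test entries without violating Assumption 1. Appendix A gives the details.

## 4. A Matching Upper Bound

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 has expected regret $\widetilde O(\sqrt{KT}+D^{2/3}\sqrt T)$. It uses $\widetilde O(K\sqrt T)$ operations per round.*

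A $K$-armed bandit is an instance with one context and no stockouts, so $R^*=\Omega(\sqrt{KT})$ for $T\ge K$ (Auer et al. 2002). This also covers the case $D<6$, and Theorems 1 and 2 give the following.

**Corollary 1.** *If $0\le D\le K$ and $T\ge\max\{K,D^4\}$, then $R^*(K,D,T)=\widetilde\Theta(\sqrt{KT}+D^{2/3}\sqrt T)$.*

### 4.1. The Algorithm

Set
$$J=\lceil\tfrac12\log_2T\rceil,\qquad H=J+2,\qquad \Lambda=\ln(16KT^3),\qquad m_0=\lceil8\Lambda\rceil.$$

**Cells.** Attach an independent uniform label to each context and order the resulting pairs lexicographically. This preserves Assumption 1 and makes $\mu$ atomless. Play arbitrarily for the first $2^Jm_0-1$ rounds, and cut the context space at every $m_0$th order statistic of these contexts. The resulting $2^J$ intervals are the cells of level $J$. Merging adjacent pairs repeatedly gives a binary tree with $2^d$ cells at level $d$.

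**Estimates.** For a cell $E$, let $\bar\ell(E,a)=\mathbb E[\ell(x,a)\mid x\in E]$. Let $N(E,a)$ be the number of penalties recorded so far under $(E,a)$. Let $\hat\ell(E,a)$ be their average, or zero if there are none. Define
$$\rho(E,a)=\sqrt{\frac{\Lambda}{N(E,a)+1}},\qquad \mathrm{LCB}=\hat\ell-\rho,\qquad \mathrm{UCB}=\hat\ell+\rho .$$

**Windows.** The *window* $W(I,r)$ consists of the cell $I$ and the $H-r$ nearest cells of the same level on each side. It *fits* if all these cells exist. Its first and last cells are its *ends*.

The procedure Test$(I,r,S,c)$ maintains a candidate set $S$ and an *incumbent* $c\in S$ that is within $\varepsilon=2^{-r}$ of optimal on the window. An action $a\in S$ is *close* at an end $E$ if
$$\mathrm{LCB}(E,a)\le\mathrm{UCB}(E,c)+\varepsilon/4.$$

**Procedure Test$(I,r,S,c)$**

1. If $W(I,r)$ does not fit, set $S'=S$ and go to Step 5.
2. If $\rho(E,c)>\varepsilon/16$ at an end $E$, *request* $(E,c)$. Otherwise, if some $a\in S$ is close at an end $E$ and $\rho(E,a)>\varepsilon/16$, request $(E,a)$. Make at most one request. If one is made, declare $I$ a leaf with incumbent $c$ and return.
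3. Let $S'$ be the set of actions in $S$ that are close at one or both ends.
4. If some $c'\in S'$ satisfies $\mathrm{UCB}(E,c')\le\mathrm{LCB}(E,a)+\varepsilon/2$ for all $a\in S$ and both ends $E$, call Test$(I,r+1,S',c')$ and return.
5. If $I$ has level $J$, declare it a *terminal* leaf with incumbent $c$. Otherwise call Test$(I',r,S',c)$ for both children $I'$ of $I$.

**Algorithm 1** (each round after the cells are built)

1. Receive $A_t$ and call Test$(\text{root},0,A_t,\min A_t)$. The leaves partition the context space.
2. Draw $(d,o)$ uniformly from $\{0,\dots,J\}\times\{-H,\dots,H\}$. Activate the requests made by level-$d$ leaves for the cell at offset $o$ from their own. The activated cells are disjoint.
3. Receive $x_t$. If $x_t\in E$ for an active request $(E,a)$, play $a$ and record the penalty under $(E,a)$. Otherwise play the incumbent of the leaf containing $x_t$ and record nothing.

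Since $\rho\ge2^{-J}$ always, no call has $r>J$. Hence $H-r\ge2$, and each round makes $\widetilde O(\sqrt T)$ calls of cost $O(K)$.

### 4.2. Analysis

Fix a round with menu $A$. Let $\Delta(x,a)=\ell(x,a)-\min_{b\in A}\ell(x,b)$ be the *gap* of $a$, and let $\bar\Delta(E,a)$ be its average on $E$. An interval is *$\theta$-bent* if every action in $A$ has gap greater than $\theta$ somewhere in it.

**Lemma 2.** *Suppose that $|\hat\ell-\bar\ell|\le\rho$ for all cells and actions. Every call whose window $W$ fits has the following properties.*

*(i) $\Delta(x,c)\le\varepsilon$ on $W$. For each $a\in A$, some $a'\in S$ satisfies $\ell(\cdot,a')\le\ell(\cdot,a)$ on $W$.*

*(ii) If the call requests $(E,a)$, then $\varepsilon\le16\rho(E,a)$ and $\bar\Delta(E,a)\le24\rho(E,a)$.*

*(iii) If it makes no request, then each $a\in S'$ has $\bar\Delta(F,a)\le3\varepsilon/2$ at some end $F$.*

*(iv) If it reaches Step 5, then $W$ is $(\varepsilon/4)$-bent.*

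No action remains competitive across many bent intervals.

**Lemma 3.** *Let $W_1<\dots<W_{2s+1}$ be disjoint $\theta$-bent intervals, with $s\ge1$. Each $a\in A$ has gap greater than $s\theta$ either everywhere to the left of $W_1$ or everywhere to the right of $W_{2s+1}$. In particular, any family of disjoint $\theta$-bent intervals has at most $2/\theta+4$ members.*

These lemmas imply that well-separated requests from one round trace out a lower envelope. To count such requests, consider a matrix $m$ with decreasing differences, meaning that $m(j,a)-m(j,b)$ is nondecreasing in $j$ for $a<b$. A *chain* is a set of entries, in distinct rows, such that
$$m(j,a)<m(j,a')\quad\text{for any two distinct members }(j,a)\text{ and }(j',a').$$

**Lemma 4.** *Let $m$ be an $n\times D$ matrix with decreasing differences, where $n$ is a power of two. Given a list of $\tau\ge1$ chains, let $\nu(j,a)$ be the number that contain $(j,a)$. Then*
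$$\sum_{j,a}\sqrt{\nu(j,a)}=O\big(D^{2/3}\sqrt{n\tau}\,\log(2n)\log(2\tau)\big).$$

The regret of Algorithm 1 reduces to sums of this form, as Appendix B shows.

## 5. Limits on Further Extensions

Two extensions of Theorem 2 are natural. The feasible packages might depend on the shipment. Also, the weight placed on packaging cost, which Gong and Johnson vary in their sensitivity analysis (Appendix L), might change during learning. Neither extension preserves the rate.

**Theorem 3.** *Let $K\ge3$. In each of the following settings, every algorithm has expected regret $\Omega(\min\{K\sqrt T,T^{2/3}\})$ on some packaging instance.*

*(a) The pairs $(x_t,A_t)$ are i.i.d., but $A_t$ may be any nonempty set and may depend on $x_t$.*

*(b) All actions are always available and contexts are i.i.d. The cost in round $t$ is $\lambda_tG(a)$, where the weights $\lambda_t\in[1/2,1]$ are i.i.d., independent of the contexts, and observed before acting. Regret is measured against the best action for $(x_t,\lambda_t)$.*

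## 6. Conclusion

At long horizons, stockouts change the polynomial order of the minimax regret once the number of unreliable actions passes $K^{3/4}$. This is a worst-case statement about scaling. Our hard instances have strongly correlated stockouts, and we have not optimized the logarithmic factors in the algorithm.

We leave two questions open. One is the exact rate when $T<D^4$. The other is whether Theorem 2 still holds when at most $D$ actions are missing in each round but any action can be among them. Theorem 1 applies to that setting unchanged.

## References

Ajtai M, Chvátal V, Newborn M, Szemerédi E (1982) Crossing-free subgraphs. *Annals of Discrete Mathematics* 12.

Auer P, Cesa-Bianchi N, Freund Y, Schapire R (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.

Balseiro S, Golrezaei N, Mahdian M, Mirrokni V, Schneider J (2019) Contextual bandits with cross-learning. arXiv:1809.09582.

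Chatterjee S, Sen S (2021) Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

Dey T (1998) Improved bounds for planar $k$-sets and related problems. *Discrete & Computational Geometry* 19.

Elekes G (2002) Sums versus products in number theory, algebra and Erdős geometry. *Paul Erdős and His Mathematics II*.

Eppstein D (1998) Geometric lower bounds for parametric matroid optimization. *Discrete & Computational Geometry* 20.

Gong EXY, Johnson M. How not to overpackage: AI for sustainability in HelloFresh's service supply chain.

Halperin D, Sharir M (1991) On disjoint concave chains in arrangements of (pseudo) lines. *Information Processing Letters* 40. Corrigendum in volume 51 (1994).

Han Y, Zhou Z, Weissman T (2020) Optimal no-regret learning in repeated first-price auctions. Preprint.

Hütter JC, Mao C, Rigollet P, Robeva E (2020) Estimation of Monge matrices. *Bernoulli* 26.

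Kleinberg R, Niculescu-Mizil A, Sharma Y (2010) Regret bounds for sleeping experts and bandits. *Machine Learning* 80.

Leighton FT (1983) *Complexity Issues in VLSI*. MIT Press.

Perchet V, Rigollet P (2013) The multi-armed bandit problem with covariates. *Annals of Statistics* 41.

Sharir M, Smorodinsky S (2003) Extremal configurations and levels in pseudoline arrangements. *Workshop on Algorithms and Data Structures*.

Székely L (1997) Crossing numbers and hard Erdős problems in discrete geometry. *Combinatorics, Probability and Computing* 6.

Szemerédi E, Trotter W (1983) Extremal problems in discrete geometry. *Combinatorica* 3.

Tamaki H, Tokuyama T (2003) A characterization of planar graphs by pseudo-line arrangements. *Algorithmica* 35.

## Appendix A: Proof of Theorem 1

Say that a table $p_0$ has *margin* $\eta$ if all of the following are at least $\eta$ wherever they are defined:
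$$p_0(j+1,a)-p_0(j,a),\qquad p_0(j,a)-p_0(j,a+1),$$
$$[p_0(j+1,a)-p_0(j,a)]-[p_0(j+1,a+1)-p_0(j,a+1)].$$
Changing each entry by at most $\eta/4$ then preserves both monotonicity properties and Assumption 1.

*Proof of Theorem 1.* Let
$$n=\lfloor\min\{(D/6)^{1/3},T^{1/12}\}\rfloor\ge1,\qquad w=2n^2,\qquad K_0=3nw\le D.$$
Contexts are uniform on $[n]$, and $\mathcal U=[K_0]$. Write each $a\in[K_0]$ uniquely as $a=sw+b$ with $0\le s<3n$ and $1\le b\le w$. Define
$$G(a)=\frac b{8w},\qquad p_0(j,a)=\frac14+\frac{K_0+1-a}4\Big(\frac1w-\frac1{w+j}\Big).$$
Since $K_0n/w^2=3/2$, we have $p_0\in[1/4,5/8]$. The table has margin $1/(4(w+n)^2)\ge1/(36n^4)$. The identity
$$\frac bw-\frac{(sw+b)j}{w(w+j)}=\frac{b-sj}{w+j}$$
shows that, for a function $f$ that does not depend on the action,
$$G(a)+\tfrac12p_0(j,a)=f(j)+\frac{b-sj}{8(w+j)}.\tag{1}$$

Every action $a>K_0$ is always available, has cost $1/2$, and has the same failure probabilities as action $K_0$. Its expected penalty under $p_0$ is at least $5/8$, whereas (1) is at most $7/16$.

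In each round, draw $s_0\in\{0,2,\dots,2n-2\}$ and $b_0\in[n^2]$ uniformly, independently of each other and of the context. The available unreliable actions are
$$(s,b)=\big(s_0+i,\;b_0+i(i+1)/2\big),\qquad i=0,\dots,n.$$
These exist because $s\le3n-2$ and $b\le2n^2$. In particular, action $K_0$ is never offered.

Passing from index $i-1$ to index $i$ changes $b-sj$ by $i-j$. By (1), the optimal actions at context $j$ are therefore those with $i=j-1$ and $i=j$. Every other available action is worse by at least $\gamma=1/(24n^2)$.

There are $M=n^4$ scenarios $(j,s_0,b_0)$. In each, take the action with $i=j$ as the test action. The test entry determines $j$, $s_0$ and $b_0$, so the test entries are distinct. A test entry has $s\equiv j\pmod2$, while its tied partner does not. Both conditions of Lemma 1 hold.

Set $\delta=n^2/(144\sqrt T)$. Since $T\ge n^{12}$, we have $\delta\le1/(144n^4)$. Thus every perturbed table gives a packaging instance, and $\delta$ satisfies the bound in Lemma 1. Some such instance has expected regret at least $n^2\sqrt T/1152$. Finally, $n^2\ge\frac14\min\{(D/6)^{2/3},T^{1/6}\}$. □

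## Appendix B: Proof of Theorem 2

*Proof of Theorem 2.* Building the cells costs $\widetilde O(\sqrt T)$ regret, so we consider only the later rounds. Let $Z=(J+1)(2H+1)$. A subscript $t$ denotes a value at the start of round $t$. Let $\Phi_t(E,a)$ be $\mu(E)/Z$ times the number of requests for $(E,a)$ made before round $t$.

**The good event.** With probability at least $1-1/T$, the following hold for all rounds $t$, levels $d$, cells $E$ of level $d$, and actions $a$:
$$2^{-d-1}\le\mu(E)\le2^{-d+1},\tag{2}$$
$$|\hat\ell_t(E,a)-\bar\ell(E,a)|\le\rho_t(E,a),\tag{3}$$
$$\Phi_t(E,a)\le2(N_t(E,a)+\Lambda).\tag{4}$$

It suffices to prove (2) at level $J$. There, the mass of a cell is distributed as the $m_0$th smallest of $2^Jm_0-1$ independent uniform variables. Chernoff bounds show that each side of (2) fails with probability at most $e^{-m_0/8}\le e^{-\Lambda}$.

For (3), active requests are fixed before $x_t$ is drawn. Each successive penalty recorded under $(E,a)$ therefore has conditional mean $\bar\ell(E,a)$. The Azuma–Hoeffding inequality gives failure probability at most $2e^{-\Lambda}$ for each sample size.

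For (4), requests for the same pair in one round have different offsets. Hence $\Phi_{t+1}-\Phi_t$ is exactly the conditional probability that $N$ increases in round $t$. It follows that $\exp((1-1/e)\Phi_t-N_t)$ is a supermartingale. Ville's inequality gives failure probability at most $e^{-\Lambda}$.

There are at most $4\sqrt T$ cells, so a union bound proves the claim. The complement of this event contributes at most one to expected regret. We bound the sum of conditional expected regrets on the event.

**Reduction to request counts.** By Lemma 2(i), playing the incumbent in a leaf $I$ costs at most $\mu(I)2^{-r}$. This also holds when the window does not fit, since then $r=0$.

At most $2H$ terminal leaves have windows that do not fit. For each $r$, group the other terminal leaves by their position modulo $2H+1$. Windows in one group are disjoint and $2^{-r-2}$-bent, so Lemma 3 bounds the size of the group by $12\cdot2^r$. Terminal leaves thus cost $O(JH2^{-J})$ per round, or $\widetilde O(\sqrt T)$ in total.

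Any other leaf $I$ makes a request $(E,a)$, and $\mu(I)\le4\mu(E)$ by (2). By Lemma 2(ii), its incumbent and its request together cost at most $88\mu(E)\rho_t(E,a)$. By (4), $\Phi_{t+1}\le\Phi_t+1\le3\Lambda(N_t+1)$. At the $k$th request for $(E,a)$, we therefore have
$$\rho_t(E,a)\le\Lambda\sqrt{\frac{3Z}{k\mu(E)}}.$$
Let $\nu(E,a)$ be the total number of requests for $(E,a)$. Summing over $k$ and using (2), the remaining regret is at most
$$\widetilde O(1)\sum_{d=1}^J2^{-d/2}\sum_{E\text{ of level }d}\ \sum_a\sqrt{\nu(E,a)}.\tag{5}$$

Fix $d$. We classify its requests by the call that split the parent of the requesting leaf. Either that call's window did not fit, or it fit and had some parameter $r\le J$. The square root is subadditive, so it suffices to bound the inner double sum in (5) by $\widetilde O((\sqrt K+D^{2/3})\sqrt{2^dT})$ for each class.

If the parent's window did not fit, the requested cell is among the first or last $3H$ cells of level $d$. This class has at most $6HK$ pairs and $2^dT$ requests. Cauchy–Schwarz gives the bound $\sqrt{6HK2^dT}$.

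**Requests form chains.** Now fix the class with parameter $r$. Put $\varepsilon=2^{-r}$ and $n=2^{d-1}$. Let $m(j,a)$ be the average penalty of $a$ on the $j$th cell of level $d-1$. This matrix has decreasing differences.

A requested action $a$ belongs to the parent's set $S'$. By Lemma 2(iii), its average gap is at most $3\varepsilon/2$ on some end $j$ of the parent's window. Call $(j,a)$ the *witness* of the request, and let $\nu'(j,a)$ count the requests in this class with that witness. The requested cell also lies in the parent's window, so each witness arises from at most $8H+2$ different cells. By subadditivity and Cauchy–Schwarz, this class contributes at most
$$\sqrt{8H+2}\,\sum_{j,a}\sqrt{\nu'(j,a)}.\tag{6}$$

In each round, sort the requests of the class by their leaves. Divide them into $B=52(2H+1)$ subsequences according to their rank modulo $B$. A parent accounts for at most two of these requests. Hence requests whose ranks differ by $2(2H+1)$ have disjoint parent windows. Any two witnesses in one subsequence are therefore separated by 25 disjoint windows, each $(\varepsilon/4)$-bent by Lemma 2(iv).

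Let $(j,a)$ and $(j',a')$ be two such witnesses. Lemma 3 with $s=12$ shows that $a'$ has gap greater than $3\varepsilon$ throughout one of the cells $j$ and $j'$. This cell cannot be $j'$. Consequently,
$$m(j,a')>m(j,a)+3\varepsilon/2.\tag{7}$$
Over the whole horizon, the witnesses thus form at most $BT$ chains.

**Unreliable actions.** A subset of a chain is a chain. Applying Lemma 4 to the columns in $\mathcal U$ gives
$$\sum_{a\in\mathcal U}\sum_j\sqrt{\nu'(j,a)}=\widetilde O(D^{2/3}\sqrt{nT}).$$

**Reliable actions.** For $a\notin\mathcal U$, define
$$X_a=\{j\in[n]:\ m(j,a)\le m(j,b)+3\varepsilon/2\text{ for all }b\notin\mathcal U\}.$$
Each constraint defines a prefix or a suffix, so $X_a$ is an interval. Reliable actions are on every menu, so every witness $(j,a)$ has $j\in X_a$.

List the reliable members of one chain as $(j_1,a_1),(j_2,a_2),\dots$ in row order. By (7), $X_{a_i}$ contains neither $j_{i-1}$ nor $j_{i+1}$. Hence $\sum_i|X_{a_i}|\le2n$. Two applications of Cauchy–Schwarz give
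$$\sum_{a\notin\mathcal U}\sum_j\sqrt{\nu'(j,a)}\le\Big(K\sum_{a\notin\mathcal U}|X_a|\sum_j\nu'(j,a)\Big)^{1/2}\le\sqrt{2KnBT}.$$
Substituting these two bounds into (6) and (5) proves the theorem. □

## Appendix C: Proof of Theorem 3

*Proof of Theorem 3.* Let $n=\lfloor\min\{K/3,T^{1/6}\}\rfloor$ and $\delta=n/(480\sqrt T)$, so that $\delta\le1/(480n^2)$. We specify the actions $a\in[3n]$. Any further action has cost $1/2$ and copies the failure probabilities of action $3n$.

(a) Let $\alpha=1/(24n^2)$. For contexts $j\in\{n+1,\dots,2n\}$, define
$$p_0(j,a)=\tfrac14+\alpha j(3n+1-a),\qquad G(a)=\alpha a^2/4.$$
The table lies in $[1/4,1/2]$ and has margin $\alpha\ge4\delta$. The expected penalty is a function of $j$ plus $\alpha(a-j)^2/4$. Draw $j$ and $k\in[n]$ independently and uniformly, and offer only the menu $\{j-k,j+k\}$. Its two actions tie. Take $(j,j+k)$ as the test entry.

(b) Let $\alpha=1/(24n)$ and $\beta=2^{1/(3n)}$, so that $\beta-1\ge1/(5n)$. For contexts $j\in[n]$, define
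$$p_0(j,a)=\tfrac14+\alpha\beta^j(3n+1-a),\qquad G(a)=\frac\alpha2\sum_{i=1}^{a-1}\beta^i\le\frac18.$$
The table lies in $[1/4,1/2]$ and has margin $1/(120n^2)\ge4\delta$. Draw $j$ and $k\in\{0,2,\dots,2n-2\}$ independently and uniformly, and set $\lambda=\beta^{-k}$.

Moving from $a$ to $a+1$ changes the expected penalty by $\frac\alpha2(\beta^{a-k}-\beta^j)$. Thus $j+k$ and $j+k+1$ are optimal, and the other actions in $[3n]$ are worse by at least $1/(240n^2)$. Actions beyond $3n$ are worse by at least $3/16$. Take $(j,j+k)$ as the test entry. By parity, no tied partner is a test entry. Action $3n$ is never a test action.

In both cases Lemma 1 applies with $M=n^2$, and gives expected regret at least $n\sqrt T/3840$. □

## Appendix D: Proof of Lemma 1

*Proof of Lemma 1.* Add $\sigma_\omega\delta$ to test entry $\omega$, where the signs are independent and uniform. In scenario $\omega$, call a choice wrong if it is $a_\omega$ when $\sigma_\omega=1$, or is not $a_\omega$ when $\sigma_\omega=-1$. Since $\delta\le\gamma$, a wrong choice has regret at least $\delta/2$.

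Let $N_\omega$ count the rounds in which entry $(j_\omega,a_\omega)$ is played, in any scenario. Fix all other signs, and let $\mathbb P_\pm$ be the laws of the transcript, including the learner's random seed, under $\sigma_\omega=\pm1$. All failure probabilities lie in $[1/5,4/5]$. The chain rule therefore gives
$$D_{\mathrm{KL}}(\mathbb P_+\|\mathbb P_-)\le25\delta^2\,\mathbb E_+[N_\omega].$$
Because $\sum_\omega N_\omega\le T$, the average of $\mathbb E_+[N_\omega]$ over $\omega$ and the other signs is at most $2T/M$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_+,\mathbb P_-)$ is at most $5\delta\sqrt{T/M}\le1/2$.

The current scenario is independent of the past. Given that it is $\omega$, and given the other signs, a wrong choice has probability at least $(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-))/2$. Each round is thus wrong with probability at least $1/4$. The expected regret, averaged over signs, is at least $\delta T/8$. □

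## Appendix E: Proof of Lemma 2

*Proof of Lemma 2.* (i) If no earlier call on the recursion path had a fitting window, then $r=0$ and $S=A$, and the claim is immediate. Suppose it holds for a call with window $W$. Let $W^\circ$ be $W$ without its ends. Since $H-r\ge2$, every recursive call has its window inside $W^\circ$.

By Assumption 1, the difference between two penalties at any point of $W^\circ$ lies between its averages on the two ends. An action removed in Step 3 is worse than $c$ on average at both ends, and hence throughout $W^\circ$. Since $c\in S'$, the domination property is preserved.

If Step 4 selects $c'$, then $\ell(x,c')-\ell(x,a)\le\varepsilon/2$ for all $x\in W^\circ$ and $a\in S$. The set $S$ contains an optimal action at each such $x$, so $\Delta(x,c')\le\varepsilon/2$. Step 5 changes neither $c$ nor $\varepsilon$.

(ii) and (iii) A request requires $\varepsilon<16\rho(E,a)$. With (i), this settles the case of a request for $c$. In all remaining cases, $\rho(E,c)\le\varepsilon/16$ at both ends. If $a$ is close at $E$, then
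$$\bar\ell(E,a)\le\mathrm{UCB}(E,c)+\varepsilon/4+2\rho(E,a)\le\bar\ell(E,c)+3\varepsilon/8+2\rho(E,a).$$
Hence $\bar\Delta(E,a)\le11\varepsilon/8+2\rho(E,a)$. This is at most $24\rho(E,a)$ if $(E,a)$ is requested, and at most $3\varepsilon/2$ if no request is made.

(iv) Suppose that no request is made and some $b\in A$ has gap at most $\varepsilon/4$ throughout $W$. By (i), we may take $b\in S$. At each end $E$, we have $\bar\ell(E,b)\le\bar\ell(E,a)+\varepsilon/4$ for all $a\in S$. Thus $b$ is close at both ends, so $b\in S'$ and $\mathrm{UCB}(E,b)\le\bar\ell(E,b)+\varepsilon/8$.

If $a$ is close at $E$, then $\mathrm{LCB}(E,a)\ge\bar\ell(E,a)-\varepsilon/8\ge\bar\ell(E,b)-3\varepsilon/8$. If not, then $\mathrm{LCB}(E,a)>\bar\ell(E,c)+\varepsilon/4\ge\bar\ell(E,b)$. So $b$ passes Step 4, and Step 5 is not reached. □

## Appendix F: Proof of Lemma 3

*Proof of Lemma 3.* Let $b(x)$ be the smallest optimal action in $A$ at $x$. By Assumption 1, $b$ is nondecreasing. Moreover, whenever $u\le v$ and $a\le b(u)$,
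$$\Delta(v,a)=\ell(v,a)-\ell(v,b(u))+\Delta(v,b(u))\ge\Delta(u,a)+\Delta(v,b(u)).\tag{8}$$

Pick $u_0\in W_{s+1}$, and suppose that $a\le b(u_0)$. For $i=1,\dots,s$, choose $u_i\in W_{s+1+i}$ with $\Delta(u_i,b(u_{i-1}))>\theta$. Repeated use of (8) gives $\Delta(y,a)>s\theta$ for all $y\ge u_s$. The case $a>b(u_0)$ is symmetric, moving to the left.

If there were $2\lceil1/\theta\rceil+3$ disjoint bent intervals, we could apply this conclusion to all but the first and last. It would produce a gap greater than one, which is impossible. □

## Appendix G: Proof of Lemma 4

We use the crossing lemma (Ajtai et al. 1982, Leighton 1983) in its standard form: every plane drawing of a simple graph with $V$ vertices and $e\ge4V$ edges has at least $e^3/(64V^2)$ crossings.

*Proof of Lemma 4.* Put $\kappa=\log_2(2n)$. Fix a power of two $q\le\tau$, and restrict all chains to the $M$ entries with $q\le\nu(j,a)<2q$. It suffices to prove
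$$M^2q=O(\kappa^2D^{4/3}n\tau),\tag{9}$$
because these entries contribute at most $M\sqrt{2q}$, and there are at most $\log_2(2\tau)$ values of $q$.

If $Mq\le4\tau$, then (9) follows from $M\le nD$. Assume that $Mq>4\tau$. Since $Mq\le n\tau$, there is an integer power of two $g$ with
$$8\kappa n\tau/(Mq)\le g<16\kappa n\tau/(Mq).$$

**Step 1: Curves.** Replace $m(j,a)$ by $m(j,a)-\zeta ja+\zeta_a$, where $\zeta>0$ and the generic constants $\zeta_a$ are small enough to preserve all the chains. Interpolate bilinearly on $[1,n]\times[1,D]$. For real $z<z'$, the difference $m(x,z)-m(x,z')$ is now strictly increasing in $x$. Hence the curves of two actions $a,b$ meet at no more than one abscissa, denoted $x_{ab}$. By genericity, different pairs have different abscissas.

Within a chain, actions increase with rows. Let $F_C(x)$ be the minimum of $m(x,a)$ over the actions of a chain $C$. Say that $C$ *uses* $a$ at $x$ if $a$ is one of its actions and attains this minimum. Monotonicity of differences gives two facts.

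- If $(j,a)\in C$ and $C$ uses $a$ at $x$, then no other member of $C$ has its row between $j$ and $x$, inclusive.
- If $a$ and $b$ are consecutive actions of $C$, then $x_{ab}$ exists and $C$ uses both there.

**Step 2: Trimming.** Trim each chain independently as follows. For widths $w=2g,4g,\dots,n$ in turn, divide the rows into consecutive blocks of length $w$. In each block, delete the last $U$ remaining members and then the first $U'$. Here $U$ and $U'$ are fresh independent uniform elements of $\{0,\dots,w/g-1\}$. If too few members remain, delete them all. If $2g>n$, do nothing.

Each chain loses at most $2\kappa n/g$ members, so at most $Mq/4$ are lost in total. The trimmed chains therefore contain at least
$$Mq-Mq/4-\tau\ge Mq/2\tag{10}$$
consecutive pairs.

We claim that, for each original member $(j,a)$ of $C$ and each $x\in[1,n]$,
$$\mathbb P(\text{trimmed }C\text{ uses }a\text{ at }x)\le\min\{1,\,4g/|x-j|\}.\tag{11}$$
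Suppose that $x-j>4g$, and let $w$ be the largest power of two not exceeding $x-j$. On the event in (11), $j$ ends as the last surviving row in its block of width $w$.

It follows that, for some $w'\ge w$, row $j$ is last in its block of width $w'$ immediately after that block's suffix deletion. Indeed, if this fails for $w'=w$, then $j$ still has a next member $j^+$ in its block at that moment. Later, $j^+$ is deleted while $j$ survives. A prefix deletion cannot do this. So a suffix deletion of greater width does it, and leaves $j$ last in that larger block.

For each $w'$, given the earlier deletions, at most one value of $U$ leaves $j$ last. The probability in (11) is thus at most $\sum_{w'\ge w}g/w'\le2g/w\le4g/(x-j)$. For $j-x>4g$, exchange prefixes and suffixes. The remaining case is trivial.

Each entry lies in fewer than $2q$ chains. Summing (11) over chains shows that the expected number of trimmed chains using $a$ at $x$ is at most $4q(1+4g\kappa)\le20qg\kappa$.

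**Step 3: A graph.** Retain each trimmed chain independently with probability $\pi=1/(40qg\kappa)$. Then, for all $a$ and $x$,
$$\sum_C\mathbb P(C\text{ is retained and uses }a\text{ at }x)\le1/2.\tag{12}$$
Form a simple graph on $[D]$ by joining two actions if they are consecutive in some retained chain. Assign each edge to one such chain.

Let $s_{ab}$ be the expected number of retained chains in which $a$ and $b$ are consecutive. By (12), $s_{ab}\le1/2$. By independence across chains, the edge $ab$ is present with probability at least $1-e^{-s_{ab}}\ge s_{ab}/2$. By (10), the number $\mathsf e$ of edges satisfies
$$\mathbb E[\mathsf e]\ge\frac{\pi Mq}4=\frac M{160g\kappa}.\tag{13}$$

**Step 4: Crossings.** This step follows Dey's common-tangent argument. Place vertex $a$ at $(a,0)$. For an edge $e=ab$ with $a<b$, write $x_e=x_{ab}$ and draw $e$ as the graph of
$$z\mapsto m(x_e,a)-m(x_e,z),\qquad a\le z\le b.$$
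This curve avoids all other vertices, by genericity. The functions of two different edges have a strictly monotone difference, so two edges share at most one point.

Suppose that $e=ab$ and $e'=a'b'$ cross at $(z,y)$, with $x_e<x_{e'}$. Then $a<z<b$ and $a'<z<b'$. Their assigned chains $C$ and $C'$ are different, because the edges of one chain span intervals of actions with disjoint interiors. Define $\Gamma(x)=m(x,z)+y$. We have $\Gamma(x_e)=F_C(x_e)$. Also $\Gamma(x)>m(x,a)$ for $x<x_e$, and $\Gamma(x)>m(x,b)$ for $x>x_e$. Hence $\Gamma\ge F_C$, with equality only at $x_e$. Likewise $\Gamma\ge F_{C'}$, with equality only at $x_{e'}$.

The function $F_C-F_{C'}$ is therefore positive at $x_e$ and negative at $x_{e'}$. Choose a zero between them. At this zero, $C$ uses some $u\ge b>z$, and $C'$ uses some $v\le a'<z$. So $u>v$, and the zero is $x_{uv}$. Charge the crossing to $(C,C',u,v)$.

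No tuple is charged twice. Suppose that a crossing of edges $f,f'$ is charged to the same tuple, with corresponding function $\Gamma'$. Then $x_e,x_f<x_{uv}<x_{e'},x_{f'}$. The difference $\Gamma'-\Gamma$ is either constant or strictly monotone. It is nonnegative at $x_e$ and $x_{e'}$, and nonpositive at $x_f$ and $x_{f'}$. The points $x_e<x_{f'}$ rule out a strict increase, and the points $x_f<x_{e'}$ rule out a strict decrease. Thus $\Gamma'=\Gamma$, which forces $f=e$ and $f'=e'$.

For fixed $u>v$, independence of distinct chains and (12) show that the expected number of charged tuples is at most $1/4$. The number $\mathsf{cr}$ of crossings therefore satisfies $\mathbb E[\mathsf{cr}]\le D^2/8$. The crossing lemma gives $\mathsf e\le4D+4(D^2\,\mathsf{cr})^{1/3}$. By Jensen's inequality, $\mathbb E[\mathsf e]\le6D^{4/3}$.

Together with (13), this yields $M\le960g\kappa D^{4/3}$. Substituting the upper bound on $g$ proves (9). □
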